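# One Model for Every Policy: The Minimax Price of Local Misspecification in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much offline reinforcement learning must lose when its dynamics models are only locally accurate. Suppose each candidate policy has some model in a finite class that reproduces its rollouts to within $\epsilon$ in total variation. Suppose also that the data distribution is known and covers the policies, and that one-step importance weights are at most $\kappa$. With $n$ logged trajectories and effective horizon $H$, the minimax error of both policy evaluation and policy selection is $\Theta(V_{\max}\min\{1,\epsilon H/\log_\kappa n\})$. This holds for sample sizes from polynomial to exponential in $H$, provided $\epsilon\ge n^{-1/8}$. The rate is attained by a single model that serves all policies and is learned without rewards or a value function class, so selecting models and policies jointly has no minimax advantage. We also show that a selection guarantee involving only the comparator's misspecification requires exponentially many trajectories.

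## 1 Introduction

Offline reinforcement learning (RL) uses logged decisions to assess policies that would be expensive or risky to try. A common approach is to fit a simulator and run the policies in it. Any simulator of a complex system is wrong somewhere, so it matters how its errors turn into errors of judgment about policies.

Two families of methods give opposite answers. Importance sampling needs no model, but its sample size can grow exponentially with the horizon. Model-based methods need polynomially many samples, but their guarantees usually ask for one model that is accurate on the whole data distribution (Ross and Bagnell 2012; Uehara and Sun 2022).

Dong, Flet-Berliac, Nie and Brunskill (2023) proposed an intermediate assumption, *local misspecification*: a policy only needs a model that is accurate where that policy goes. They select a model and a policy jointly, and show that first committing to one model of the class can fail. Their guarantee also depends on an auxiliary value function class, through its error on the returned policy. This leaves the basic question open. What do locally accurate models alone make possible, and how does the answer move between the two families as the dataset grows?

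We answer this question up to universal constants. If every policy has a model whose rollouts are $\epsilon$-accurate, the best possible error from $n$ trajectories is

$$
\Theta\left(V_{\max}\min\left\{1,\ \frac{H}{\log_\kappa n}\,\epsilon\right\}\right).
$$

Local errors are therefore amplified by nearly the full horizon at polynomial sample sizes. Halving the amplification requires squaring the sample size, up to constants in the rate. A constant-factor best-in-class guarantee takes exponentially many trajectories, as importance sampling does.

The reason is that importance weights can bridge about $\log_\kappa n$ consecutive steps. A learner can check a model on windows of that length and pay its error once per window. Across windows, the data cannot tell whether the same few trajectories go wrong every time or new ones do.

Our algorithm does not select a model. It builds one that is, up to sampling error, as close to every candidate as the truth is, in the region where that candidate is used. Such a model inherits the accuracy of every locally good candidate without identifying which candidates are good.

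Our contributions are as follows. First, Theorem 4 gives one model that simulates every candidate policy with approximation factor $O(H/L)$ from windows of length $L$. For $L=1$, which is the data model of Dong et al., it is an ordinary Markov model, and its statistical error improves on theirs by $\sqrt H$. Second, Theorem 6 gives policy selection under single-policy coverage with no value function class. Third, Theorem 8 gives a matching lower bound against all algorithms, which yields the minimax rate in Theorem 9. The same construction rules out comparator-only guarantees. It also shows that the local dynamics error cannot be usefully estimated from polynomially many samples, which addresses a question of Dong et al.

## 2 Related Works

Model-based offline RL is well understood when the class contains the true dynamics (Uehara and Sun 2022). Wang et al. (2024) obtain horizon-free rates in that case through total variance arguments, which go back to Azar, Munos and Kappen (2013) and which we also use. Under misspecification, several works make model learning aware of the policy or value (Voloshin, Jiang and Yue 2021; Eysenbach et al. 2022; Dann, Mansour and Mohri 2026). Dong et al. (2023) is the closest to ours, and we adopt their idea of computing truncated density ratios inside each candidate model.

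Approximation factors are known in neighboring problems. With on-policy rollouts, classical hypothesis selection achieves factor 3 at any horizon (Devroye and Lugosi 2001). In imitation learning, Rohatgi et al. (2025) show that horizon amplification is an algorithmic and computational barrier, and reduce it by grouping steps. In our problem the barrier is information-theoretic. Amortila, Jiang and Szepesvári (2023) find optimal factors for linear value estimation. Van der Laan, Syrgkanis and Kallus (2026) prove oracle inequalities for selecting value functions and occupancy ratios.

Several of our tools come from elsewhere:

- Seeking a distribution no farther than the truth from every candidate is the idea of Bousquet, Kane and Moran (2019).
- Serving many regions through sleeping experts follows Freund et al. (1997) and Tosh and Hsu (2022). The multiplicative update is from Cesa-Bianchi, Mansour and Stoltz (2007), and our saddle-point step resembles the market estimator of Appel and Kosoy (2025).
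- Importance weighting over short windows appears in Yuan et al. (2021) and Hu and Wager (2023).
- Lower bounds that hide labels in a large state space appear in Robins and Ritov (1997), Foster et al. (2022) and, for trajectories, Jia et al. (2024).

| Result | Statistical error | Misspecification | Value class |
|---|---|---|---|
| Wang et al. (2024) | $\sqrt{H\zeta/n}$ | not allowed | no |
| Dong et al. (2023) | $H\sqrt{\zeta/n}$ | $H^2\epsilon_\rho+H\epsilon_V/V_{\max}$ | yes |
| Ours, transitions | $\sqrt{H\zeta/n}$ | $H\epsilon_{\rm loc}$ (tight) | no |
| Ours, windows of length $L$ | $\sqrt{H\zeta\kappa^{L-1}/n}$ | $H\epsilon_{\rm loc}/L$ (tight) | no |

*Table 1: Errors in units of $V_{\max}$, omitting constants, logarithms, and coverage and density-estimation terms. Here $n$ counts transitions, or windows in the last row, and $\epsilon_{\rm loc}\le H\epsilon_\rho$.*

## 3 Problem Setup

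Consider a discounted Markov decision process with finite state and action spaces, initial state $s_0$, known reward in $[0,R_{\max}]$ and discount $\gamma\in(0,1)$. No bound below depends on the number of states. Let $H=1/(1-\gamma)$ and $V_{\max}=HR_{\max}$, and write $x=(s,a)$. For dynamics $T$, let $\eta(T,\pi)$ be the value of $\pi$ and $\rho^\pi_T$ its normalized discounted occupancy.

The learner has a finite class $\Pi$ of stationary policies and a finite class $\mathcal T$ of dynamics. Put $N=|\Pi||\mathcal T|$. The true dynamics $T^\star$ are arbitrary.

A *rollout* starts at $s_0$ and ends after each transition with probability $1-\gamma$. Let $d_\pi(T,T')$ be the total variation distance between the rollouts of $\pi$ under $T$ and $T'$. The last state-action pair of a rollout has law $\rho^\pi_T$, so for every reward

$$
|\eta(T,\pi)-\eta(T',\pi)|\le V_{\max}\,d_\pi(T,T'). \tag{1}
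$$

**Definition 1.** The local misspecification of $\pi$ is $\epsilon_{\rm loc}(\pi)=\min_{T\in\mathcal T}d_\pi(T,T^\star)$.

Dong et al. use $\epsilon_\rho(\pi)=\min_{T\in\mathcal T}\mathbb E_{x\sim\rho^\pi_{T^\star}}\mathrm{TV}(T(x),T^\star(x))$. Coupling two rollouts until their first disagreement gives $\epsilon_{\rm loc}\le H\epsilon_\rho$.

Fix an integer $1\le L\le H$. The data are $n$ independent *windows* $(x_t,y_t)$. Here $x_t\sim\mu$, and $y_t=(s_1,a_1,\dots,a_{L-1},s_L)$ is the continuation under $T^\star$ and a known behavior policy $\pi_b$. We assume $\pi(a|s)\le\kappa\pi_b(a|s)$ for all $\pi\in\Pi$. For $L=1$ the data are single transitions, and neither $\pi_b$ nor this assumption is needed. A logged trajectory, entered at an independent geometric time, gives one window with $\mu=\rho^{\pi_b}_{T^\star}$.

As in Dong et al., the learner has an estimate $\hat\mu$ of $\mu$ and chooses a cutoff $\zeta\ge1$. For a failure probability $\delta$, define

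$$
\epsilon_\mu(\pi)=\sum_x\big(\rho^\pi_{T^\star}(x)-\zeta\mu(x)\big)_+,\qquad \beta=\mathrm{TV}(\hat\mu,\mu),
$$

$$
\iota=2\log\frac{4N}{\delta},\qquad \lambda=\sqrt{\frac{H\zeta\kappa^{L-1}\iota}{n}} .
$$

## 4 Main Results

We allow the learned model a short memory. An *$L$-step model* $P$ takes $x$ and generates $s_1,\dots,s_L$ in order. The law of $s_i$ may depend on $x$ and on everything earlier in the window. We run $P$ by generating one window after another. Every Markov dynamics is an $L$-step model, and for $L=1$ there are no others.

Let $P(y|x)$ be the product of the $L$ conditional probabilities, and let $\pi(y)=\prod_{i=1}^{L-1}\pi(a_i|s_i)$. Under $\pi$ the window has law

$$Y^\pi_P(x):\ y\mapsto P(y|x)\,\pi(y).$$

The possible vectors $P(\cdot|x)$ form a compact set $\mathcal K$. This set is convex, because a mixture is realized by drawing one component at the start of the window.

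A *block rollout* ends after each window with probability $1-\gamma^L$. Let $\bar d_\pi$ be the total variation distance between block rollouts, and let $m^\pi_P(x)$ be the expected number of windows that start at $x$. Lemma 10 shows that $d_\pi\le\bar d_\pi\le e\,d_\pi$.

We compare window laws through a variance-discounted form of total variation:

$$
\phi(Y\|Y')=\max_{0\le f\le1}\big\{\mathbb E_Yf-\mathbb E_{Y'}f-\lambda\mathrm{Var}_{Y'}f\big\}. \tag{2}
$$

It lies in $[0,1]$ and is jointly convex, being a maximum of convex functions. Write $\phi^\pi_{P,T}(x)=\phi(Y^\pi_P(x)\|Y^\pi_T(x))$. The following simulation lemma shows that the variance discounts cost only $3\lambda$ over an entire rollout.

**Lemma 2 (Simulation Lemma).** Let $\lambda\le1/2$. For any $L$-step models $P,T$ and policy $\pi$,

$$
\bar d_\pi(P,T)\le\sum_x m^\pi_T(x)\,\phi^\pi_{P,T}(x)+3\lambda .
$$

The same holds if both block rollouts are cut by a common rule that inspects the history after each window, with $m^\pi_T$ counting only the retained windows.

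**Distribution mismatch.** Lemma 2 weighs errors by $m^\pi_T$, whereas the data come from $\mu$. For each pair $j=(\pi,T)\in\Pi\times\mathcal T$ we set

$$
w_j(x)=\min\Big\{1,\frac{m^\pi_T(x)}{H\zeta\hat\mu(x)}\Big\},\qquad \nu_j=H\zeta\,w_j\,\mu, \tag{3}
$$

with $0/0=0$ and $c/0=\infty$ for $c>0$. The learner can compute $w_j$. The measure $\nu_j$ is the part of $m^\pi_T$ that the reweighted data represent, up to the error in $\hat\mu$.

### 4.1 Learning One Model for All Policies

One might try to remove the value class of Dong et al. by testing each model against the value functions of the models in $\mathcal T$. This fails on five states with one action and uniform data. Let $s_g,s_b$ be absorbing, with reward only at $s_g$, and consider:

- the truth, with $s_0\to u\to s_b$ and $u'\to s_g$;
- model $T_1$, with $s_0\to u$ and $u,u'\to s_b$;
- model $T_2$, with $s_0\to u'$ and $u,u'\to s_g$.

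Model $T_1$ is locally exact. The only mistake of $T_2$ along its own path is to confuse $u$ with $u'$, and neither model's value function separates these states. So $T_2$ passes every test and certifies the value $\gamma^2V_{\max}$, although the true value is zero.

Algorithm 1 instead generates its tests from the disagreement between the candidates and a running consensus. It keeps a weight $p_t(j)$ for each pair. At each $x$ it takes a saddle point of

$$
\sum_{j=(\pi,T)}p_t(j)\,w_j(x)\Big(\mathbb E_{Y^\pi_P(x)}f_j-\mathbb E_{Y^\pi_T(x)}f_j-\lambda\mathrm{Var}_{Y^\pi_T(x)}f_j\Big), \tag{4}
$$

minimizing over $P(\cdot|x)\in\mathcal K$ and maximizing over $[0,1]$-valued functions $f_j$. A saddle point exists because (4) is continuous, linear in $P$ and concave in $(f_j)$ on compact convex sets.

> **Algorithm 1: Aggregating local models**
>
> **Require:** $\hat\mu,\zeta,L,\delta$. Set $\theta=\lambda/(1+2\lambda)$ and $p_1(j)=1$ for all $j$.
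>
> **For** $t=1,\dots,n$:
>
> 1. For each $x$, let $P_t(\cdot|x)$ and $(f_{t,j}(x,\cdot))_j$ be a saddle point of (4).
> 2. For each $j=(\pi,T)$, put
> $$u_{t,j}(x,y)=\mathbb E_{Y^\pi_{P_t}(x)}f_{t,j}(x,\cdot)-f_{t,j}(x,y),\qquad \omega_{t,j}=\frac{w_j(x_t)\,\pi(y_t)}{\kappa^{L-1}\pi_b(y_t)} .$$
> 3. Set $g_{t,j}=\omega_{t,j}\,u_{t,j}(x_t,y_t)$ and $p_{t+1}(j)=p_t(j)(1+\theta g_{t,j})$.
>
> **Return** $\hat T=\frac1n\sum_tP_t$ and the scores $\hat D_j=\frac{H\zeta}{n}\sum_tw_j(x_t)\,\phi^\pi_{P_t,T}(x_t)$.

For $j=(\pi,T)$, define

$$
D_j=\frac1n\sum_t\sum_x\nu_j(x)\,\phi^\pi_{P_t,T}(x),\qquad B_j=\sum_x\nu_j(x)\,\mathrm{TV}\big(Y^\pi_T(x),Y^\pi_{T^\star}(x)\big).
$$

These measure how far candidate $j$ is from the consensus and from the truth. The Appendix defines an event $\mathcal E$ of probability at least $1-\delta$, on which the first is controlled by the second.

**Lemma 3.** Let $\lambda\le1/7$. On $\mathcal E$, every $j=(\pi,T)$ satisfies

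$$
\sum_x\nu_j(x)\,\phi^\pi_{\hat T,T}(x)\le D_j\le(1+2\lambda)B_j+\tfrac32\lambda .
$$

To state the guarantee, let

$$
b(\pi)=20\frac HL\,\epsilon_{\rm loc}(\pi)+2H\zeta\beta+7\lambda,\qquad \mathrm{err}(\pi)=b(\pi)+H\epsilon_\mu(\pi).
$$

**Theorem 4.** On $\mathcal E$, simultaneously for all $\pi\in\Pi$,

$$
d_\pi(\hat T,T^\star)\le\bar d_\pi(\hat T,T^\star)\le\mathrm{err}(\pi).
$$

In particular, $|\eta(\hat T,\pi)-\eta(T^\star,\pi)|\le V_{\max}\,\mathrm{err}(\pi)$ for every reward function.

We sketch the proof. Let $T$ be the best model for $\pi$ and $j=(\pi,T)$.

i. A block rollout has $O(H/L)$ windows on average, and $T$ errs by $O(\epsilon_{\rm loc})$ on a typical one. This bounds $B_j$.

ii. By Lemma 3, $\hat T$ is close to $T$ on the covered part of $m^\pi_T$.

iii. By Lemma 2, the rollouts of $\hat T$ are close to those of $T$, and hence to the true ones.

**Decoupling needs few experts.** Theorem 6 of Dong et al. shows that learning the model before the policy can fail when the model must belong to $\mathcal T$. Theorem 4 avoids this by leaving $\mathcal T$. The extra capacity required does not depend on the number of policies, models or states.

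**Proposition 5.** Let $L=1$ and $\alpha>0$. Without further data, $\hat T$ can be converted into a state-action-dependent mixture $\tilde T$ of at most $1+H\zeta/\alpha$ members of $\mathcal T$. On $\mathcal E$, it satisfies $d_\pi(\tilde T,T^\star)\le11\,\mathrm{err}(\pi)+4\alpha$ for all $\pi\in\Pi$.

### 4.2 Pessimistic Policy Selection

If all policies are covered, it suffices to maximize $\eta(\hat T,\pi)$ over $\Pi$. Otherwise we use the stored scores for regularized pessimism, in the manner of Xie et al. (2021):

$$
\mathrm{lb}(\pi)=\min_{T\in\mathcal T}\big\{\eta(T,\pi)+8V_{\max}\hat D_{(\pi,T)}\big\},\qquad\hat\pi\in\arg\max_{\pi\in\Pi}\mathrm{lb}(\pi).
$$

**Theorem 6.** On $\mathcal E$,

$$
\eta(T^\star,\hat\pi)\ge\max_{\pi\in\Pi}\big\{\eta(T^\star,\pi)-6V_{\max}\,\mathrm{err}(\pi)\big\}-25V_{\max}\,b(\hat\pi).
$$

If $\epsilon_{\rm loc}(\pi)=0$ for all $\pi\in\Pi$, no density estimate is needed: this bound and Theorem 4 hold for $\hat\mu\equiv0$, with $\beta$ replaced by $0$.

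Only the comparator has to be covered. The returned policy enters through its local misspecification, which replaces the value-class error $\epsilon_V$ of Dong et al. Neither of these two terms dominates the other in general, and Theorem 8(b) shows that some such term is necessary.

The proof rests on the next lemma. It says that a candidate which agrees with an accurate consensus, wherever its own rollouts overlap the true ones, must itself be accurate.

**Lemma 7.** Let $\lambda\le1/2$. For any $L$-step models $P,T$ and policy $\pi$,

$$
\bar d_\pi(T,T^\star)\le4\sum_x\min\{m^\pi_T(x),m^\pi_{T^\star}(x)\}\,\phi^\pi_{P,T}(x)+6\lambda+2\bar d_\pi(P,T^\star).
$$

### 4.3 Illustrative Example and Lower Bound

We now show why the error must be paid once per window. Fix integers $\ell,J,M$ and a number $0<q\le1/(2J)$.

There are two actions, *keep* and *mix*. The states are $s_0$, $s_{\rm in}$, absorbing states $s_g,s_b$, and pairs $(t,k)$ with *layer* $t\in[J\ell]$ and *label* $k\in[M]$. The reward is $1$ at $s_g$ and $0$ elsewhere. The layers form $J$ stages of length $\ell$, and the last layer of each stage is a *checkpoint*.

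At a checkpoint the agent may exit to $s_g$. If it does not exit, it advances one layer, or moves to $s_b$ from the final layer. When it advances, *keep* retains the label and *mix* draws a new one. From $s_{\rm in}$ the agent moves to layer 1 with a new label. There are two kinds of dynamics.

- **Independent exits, $T_q$.** All new labels are uniform, and each checkpoint causes an exit with probability $q$. The model $T_0$ is the same with no exits.
- **Hidden exits, $T_R$.** Here $R\subset[M]$ has size $\alpha M$, where $0<\alpha\le q$. A checkpoint causes an exit exactly when $k\in R$. Let $U_z$ spread mass $z$ uniformly on $R$ and mass $1-z$ uniformly off $R$, and let $q'=q\kappa/(\kappa-1)$. The action *mix* draws from $U_{q'}$ at $s_{\rm in}$ and at checkpoints, and from $U_q$ in other layers. The action *keep* at $s_{\rm in}$ draws from $U_0$.

Let $\Pi$ consist of the two constant policies, and write $\eta(T_q,\pi_{\rm keep})=vV_{\max}$. In all these dynamics, *keep* at $s_0$ leads to $s_{\rm in}$, and *mix* at $s_0$ leads to $s_g$ with probability $v/(2\gamma)$ and otherwise to $s_b$. Thus $\pi_{\rm mix}$ always has value $vV_{\max}/2$. The behavior policy is uniform at $s_0$ and plays *keep* with probability $1/\kappa$ elsewhere.

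Under $T_q$, the policy $\pi_{\rm keep}$ gets $J$ independent chances to exit. Under $T_R$ it never exits, and $T_0$ describes its rollouts to within $\alpha$. Its values differ by order $JqV_{\max}$. Yet the logs look the same unless some trajectory keeps its label through an entire stage.

**Theorem 8.** Let $H\ge6$, $\kappa\ge2$, and let $\ell\le H/2$ be a positive integer. Suppose the data are either any number of windows of length $\ell$, or $n\le\kappa^{\ell-1}/(20H)$ complete trajectories. The instances below have $|\Pi|=2$, $\mu=\rho^{\pi_b}_{T^\star}$, and $\rho^\pi_{T^\star}\le4\kappa\mu$ for both policies.

(a) Let $\epsilon>0$ and $\beta_0\ge0$. For every algorithm that evaluates a given policy or selects from $\Pi$, there is an instance with $|\mathcal T|=2$, $\max_\pi\epsilon_{\rm loc}(\pi)\le\epsilon$ and $\beta\le\beta_0$ on which, with probability at least $0.45$, its error or suboptimality is at least

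$$
\frac{V_{\max}}{64}\min\Big\{1,\frac H\ell(\epsilon+\beta_0)\Big\}.
$$

(b) For every algorithm that selects from $\Pi$, there is an instance with $|\mathcal T|=1$ and $\hat\mu=\mu$ in which the best policy of $\Pi$ has $\epsilon_{\rm loc}=0$, but the suboptimality is at least $V_{\max}/16$ with probability at least $0.45$.

Part (a) shows that the factor $H/L$ is optimal for every window length $L\le H/2$. It also shows that knowledge of $\mu$, unnecessary when $\epsilon=0$, becomes necessary for every $\epsilon>0$.

In the instances of part (b), $\epsilon_\rho(\pi_{\rm keep})$ is either $0$ or at least $1/(8H)$, and the data cannot tell which. Bounds of order $H^2\epsilon_\rho$ are informative only below $1/H^2$. So the estimator of $\epsilon_\rho$ that Dong et al. ask for cannot reach a useful accuracy with polynomially many samples.

Optimizing the window length gives our main result.

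**Theorem 9.** Let $\kappa\ge2$, $\zeta\ge4\kappa$, $N\ge4$ and $\delta=1/3$. Assume

$$(H\zeta\iota)^2\le n\le\kappa^{H/4}\qquad\text{and}\qquad \epsilon\ge n^{-1/8}.$$

Consider all instances with $|\Pi||\mathcal T|\le N$ and $\hat\mu=\mu=\rho^{\pi_b}_{T^\star}$ in which every $\pi\in\Pi$ has $\pi\le\kappa\pi_b$, $\epsilon_\mu(\pi)=0$ and $\epsilon_{\rm loc}(\pi)\le\epsilon$. The smallest error that can be guaranteed with probability $2/3$ from $n$ complete trajectories is

$$
\Theta\left(V_{\max}\min\Big\{1,\frac{H\epsilon}{\log_\kappa n}\Big\}\right),
$$

with universal constants, both for evaluating one policy and for selecting from $\Pi$. The single model $\hat T$ attains this rate for all policies in $\Pi$ and all rewards at once.

## 5 Conclusion

Several questions remain. Algorithm 1 enumerates $\Pi\times\mathcal T$, and an oracle-efficient version would be needed for large classes. Our upper and lower bounds on the effect of $\beta$ differ by a factor of order $\zeta L$. The selection lower bounds concern learners that return a member of $\Pi$.

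We have shown that locally accurate models suffice for offline evaluation and selection without a value function class, and that one aggregated model extracts their full minimax value. Their error is amplified by $H/\log_\kappa n$, which describes the passage from Markov modeling to importance sampling as the dataset grows.

## Appendix A: Missing Proofs

Throughout, $K=1/(1-\gamma^L)$ is the expected number of windows in a block rollout.

### A.1 High Probability Events

Let $\mathbb E_t$ denote expectation given the first $t-1$ windows. We have $\omega_{t,j}\in[0,1]$, $|g_{t,j}|\le1$ and $\theta<1$, so all weights stay positive. For $j=(\pi,T)$ and any function $F$ determined by the past, importance weighting gives

$$
\mathbb E_t[\omega_{t,j}F(x_t,y_t)]=\kappa^{1-L}\,\mathbb E_{x\sim\mu}\big[w_j(x)\,\mathbb E_{y\sim Y^\pi_{T^\star}(x)}F(x,y)\big]. \tag{5}
$$

Put $G_{t,j}=1-\mathbb E_t[(1+\theta g_{t,j})^{-1}]$. Let $\mathcal E$ be the event that, for all $j$:

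1. $\log p_{n+1}(j)\le\iota/2$;
2. $\sum_tG_{t,j}\le\log p_{n+1}(j)+\iota/2$;
3. $\hat D_j\le2D_j+\lambda^2$;
4. $D_j\le2\hat D_j+\lambda^2$.

We show that each item fails for some $j$ with probability at most $\delta/4$.

For item 1, note that $P_t(\cdot|x)$ minimizes (4) against $(f_{t,j})_j$, and $T^\star(\cdot|x)\in\mathcal K$. Hence $\sum_jp_t(j)w_j(x)\mathbb E_{Y^\pi_{T^\star}(x)}u_{t,j}\le0$ for every $x$. By (5), $\sum_jp_t(j)$ is a nonnegative supermartingale starting at $N$. Markov's inequality at level $e^{\iota/2}=4N/\delta$ gives the claim.

For item 2, the inequality $e^G(1-G)\le1$ shows that $\exp(\sum_tG_{t,j})/p_{n+1}(j)$ has expectation at most one. Apply Markov's inequality and a union bound.

For items 3 and 4, let $Z_t=w_j(x_t)\phi^\pi_{P_t,T}(x_t)\in[0,1]$. Then $\mathbb E_te^{Z_t}\le e^{2\mathbb E_tZ_t}$ and $\mathbb E_te^{-Z_t}\le e^{-\mathbb E_tZ_t/2}$. The same argument gives

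$$\sum_tZ_t\le2\sum_t\mathbb E_tZ_t+\iota/2,\qquad \sum_t\mathbb E_tZ_t\le2\sum_tZ_t+\iota .$$

Multiply by $H\zeta/n$ and use $H\zeta\iota/n\le\lambda^2$. ∎

### A.2 Proof of Lemma 2

We treat the version with a cutting rule, which may be the rule that never cuts. Let $\tau$ be the total variation distance to be bounded, and let $E$ be an event that attains it.

Consider a history $h$ ending at the start $x$ of a window. Let $f_h(y)$ be the probability of $E$ if this window is $y$ and all later windows are generated by $P$. This is defined even when $h$ is impossible under $P$. Put

$$
U_h=\mathbb E_{Y^\pi_P(x)}f_h,\qquad\Delta_h=U_h-\mathbb E_{Y^\pi_T(x)}f_h,\qquad v_h=\mathrm{Var}_{Y^\pi_T(x)}f_h .
$$

Run the process under $T$ and follow the sequence

$$\Pr\nolimits_P(E),\ U_{h_1},\ f_{h_1}(y_1),\ U_{h_2},\ f_{h_2}(y_2),\ \dots,\ \mathbf 1_E .$$

It lies in $[0,1]$ and has finite expected length. The steps outside windows are cutting, termination and the choice of a window's first action. These are the same under both models, so they preserve the conditional mean. Each window lowers the conditional mean by $\Delta_h$. Telescoping gives

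$$\tau\le A:=\mathbb E_T\sum_h|\Delta_h|<\infty .$$

Now telescope the squares. By Jensen's inequality, the steps outside windows do not decrease their expectation. A window changes it by

$$
v_h+(U_h-\Delta_h)^2-U_h^2\ge v_h-2|\Delta_h| .
$$

The total change is at most one, so $\mathbb E_T\sum_hv_h\le1+2A$.

Applying (2) to $f_h$ and $1-f_h$ gives $|\Delta_h|\le\phi^\pi_{P,T}(x)+\lambda v_h$. With $\Phi=\sum_xm^\pi_T\phi^\pi_{P,T}$, we obtain $A\le\Phi+\lambda(1+2A)$. Therefore $(1-2\lambda)\tau\le\Phi+\lambda$. Since $\tau\le1$, we conclude that $\tau\le\Phi+3\lambda$. ∎

### A.3 Proof of Lemma 3

The first inequality follows from convexity of $\phi$, since $Y^\pi_P$ is linear in $P$.

For the second, let $c=\theta/(1-\theta)=\lambda/(1+\lambda)$. Drop the indices and write $g=\omega u$. From $(1+z)^{-1}=1-z+z^2/(1+z)$ and $\omega^2\le\omega$,

$$
1-\frac1{1+\theta g}\ge\theta(g-cg^2)\ge\theta\omega\,(u-cu^2). \tag{6}
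$$

Fix $x$ with $w_j(x)>0$. By the saddle-point property, $f=f_{t,j}(x,\cdot)$ attains the maximum that defines $\phi=\phi^\pi_{P_t,T}(x)$. Under $Y^\pi_T(x)$, the variable $u$ therefore has variance $v=\mathrm{Var}\,f$ and mean $\bar u=\phi+\lambda v\in[0,1]$. Since $(1-c)\lambda=c$,

$$
\mathbb E_{Y^\pi_T(x)}[u-cu^2]=\bar u-c(v+\bar u^2)\ge(1-c)\bar u-cv=(1-c)\phi .
$$

The values of $u$ lie in an interval $[a-1,a]$ with $a\in[0,1]$. On this interval $z-cz^2$ is increasing and varies by $1-c(2a-1)\le1+c$. Writing $\xi=\mathrm{TV}(Y^\pi_T(x),Y^\pi_{T^\star}(x))$, we get

$$
\mathbb E_{Y^\pi_{T^\star}(x)}[u-cu^2]\ge(1-c)\phi-(1+c)\xi=\frac{\phi-(1+2\lambda)\xi}{1+\lambda}.
$$

Combine this with (5) and (6), and sum over $t$. Items 1 and 2 of $\mathcal E$ give

$$
\frac{n\,\theta\,\kappa^{1-L}}{(1+\lambda)H\zeta}\big(D_j-(1+2\lambda)B_j\big)\le\sum_tG_{t,j}\le\iota .
$$

Hence $D_j-(1+2\lambda)B_j\le(1+\lambda)(1+2\lambda)\lambda\le\frac32\lambda$. ∎

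### A.4 Proof of Theorem 4

We may assume $\mathrm{err}(\pi)<1$, so that $\lambda<1/7$. Let $T$ attain $\epsilon_{\rm loc}(\pi)$, and put $j=(\pi,T)$ and $\bar d=\bar d_\pi(T,T^\star)$. By Lemma 10(a) and $L\le H$,

$$(3K+1)\bar d\le7e\,\frac HL\,\epsilon_{\rm loc}(\pi)\le20\,\frac HL\,\epsilon_{\rm loc}(\pi).$$

Lemma 11 gives $B_j\le2K\bar d+H\zeta\beta\le b(\pi)<1$. Lemma 3 then yields

$$
D_j\le2K\bar d+H\zeta\beta+\tfrac72\lambda\le b(\pi). \tag{7}
$$

This step used only $b(\pi)<1$.

Let $\Gamma=K\bar d+H\epsilon_\mu(\pi)+H\zeta\beta$. By Lemma 10(b), each of $m^\pi_T$ and $m^\pi_{T^\star}$ exceeds their minimum by total mass at most $K\bar d$. So Lemma 11 gives

$$
\sum_x(m^\pi_T-\nu_j)_+\le\Gamma,\qquad\sum_x(m^\pi_{T^\star}-\nu_j)_+\le\Gamma. \tag{8}
$$

Since $\phi\le1$, Lemmas 2 and 3 imply $\bar d_\pi(\hat T,T)\le D_j+\Gamma+3\lambda$. The triangle inequality now gives

$$
\begin{aligned}
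\bar d_\pi(\hat T,T^\star)&\le D_j+\Gamma+3\lambda+\bar d\\
&\le(3K+1)\bar d+H\epsilon_\mu(\pi)+2H\zeta\beta+\tfrac{13}2\lambda\le\mathrm{err}(\pi).
\end{aligned}\tag{9}
$$

The remaining claims follow from Lemma 10(a) and (1). ∎

### A.5 Proof of Lemma 7

Cut the block rollout after the first window at which the history is more than twice as likely under $T$ as under $T^\star$. Let $F$ be the event that this happens.

Every retained window starts from a history whose likelihood ratio is at most two. Under $T$, the expected number of retained windows starting at $x$ is therefore at most $\min\{m^\pi_T(x),2m^\pi_{T^\star}(x)\}$.

Let $\tau$ be the distance between the cut rollouts under $T$ and $T^\star$. Cutting cannot increase total variation. Lemma 2 and the triangle inequality through $P$ give

$$
\tau\le2\sum_x\min\{m^\pi_T,m^\pi_{T^\star}\}\,\phi^\pi_{P,T}+3\lambda+\bar d_\pi(P,T^\star).
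$$

By construction $\Pr_T(F)\ge2\Pr_{T^\star}(F)$, so $\Pr_{T^\star}(F)\le\tau$. Outside $F$, the cut and uncut rollouts coincide. Thus every event $E$ of the uncut rollout satisfies

$$
\Pr\nolimits_{T^\star}(E)\le\tau+\Pr\nolimits_{T^\star}(E\setminus F)\le2\tau+\Pr\nolimits_T(E).
$$

Hence $\bar d_\pi(T,T^\star)\le2\tau$. ∎

### A.6 Proof of Proposition 5

We use the patching scheme of Tosh and Hsu (2022) and Globus-Harris, Kearns and Roth (2022). For $L=1$, the quantity $\phi^\pi_{P,T}$ does not depend on $\pi$, so we drop the superscript. Start from any $\tilde T\in\mathcal T$. While some $j=(\pi,T)$ satisfies

$$
H\zeta\,\mathbb E_{\hat\mu}\big[w_j(\phi_{\hat T,\tilde T}-\phi_{\hat T,T})\big]>\alpha,
$$

replace $\tilde T$ by $(1-w_j)\tilde T+w_jT$. By convexity, each replacement lowers $H\zeta\,\mathbb E_{\hat\mu}\phi_{\hat T,\tilde T}\in[0,H\zeta]$ by more than $\alpha$. There are at most $H\zeta/\alpha$ replacements.

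Fix $\pi$ with $\mathrm{err}(\pi)<1$, and take $j$ and $\Gamma$ as in A.4. Changing $\hat\mu$ to $\mu$ in the stopping condition costs at most $2H\zeta\beta$. By Lemma 3, (8) and (9),

$$
\sum_xm^\pi_{T^\star}\phi_{\hat T,\tilde T}\le D_j+\alpha+2H\zeta\beta+\Gamma\le2\,\mathrm{err}(\pi)+\alpha .
$$

Lemma 7 with $P=\hat T$ bounds $\bar d_\pi(\tilde T,T^\star)$ by $10\,\mathrm{err}(\pi)+4\alpha+6\lambda\le11\,\mathrm{err}(\pi)+4\alpha$. ∎

### A.7 Proof of Theorem 6

We may assume $b(\hat\pi)<1$, so that $\lambda<1/7$. Take any $j=(\pi,T)$. Apply Lemma 7 with $P=\hat T$, followed by Lemmas 3 and 11, Theorem 4 and item 4 of $\mathcal E$:

$$
\begin{aligned}
\bar d_\pi(T,T^\star)&\le4\big(D_j+H\epsilon_\mu(\pi)+H\zeta\beta\big)+6\lambda+2\,\mathrm{err}(\pi)\\
&\le8\hat D_j+6\,\mathrm{err}(\pi).
\end{aligned}
$$

This holds for every $T\in\mathcal T$, so (1) gives

$$\mathrm{lb}(\pi)\ge\eta(T^\star,\pi)-6V_{\max}\,\mathrm{err}(\pi).$$

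Next let $T$ attain $\epsilon_{\rm loc}(\hat\pi)$ and put $j=(\hat\pi,T)$. By (7) and item 3 of $\mathcal E$, we have $\hat D_j\le3b(\hat\pi)$. Therefore

$$
\mathrm{lb}(\hat\pi)\le\eta(T^\star,\hat\pi)+V_{\max}\big(\epsilon_{\rm loc}(\hat\pi)+8\hat D_j\big)\le\eta(T^\star,\hat\pi)+25V_{\max}\,b(\hat\pi).
$$

Since $\mathrm{lb}(\hat\pi)\ge\mathrm{lb}(\pi)$, the bound follows.

The event $\mathcal E$ and Lemma 3 are valid for arbitrary fixed weights $w_j\in[0,1]$. In this proof and in A.4, the estimate $\hat\mu$ enters only through Lemma 11, whose last sentence covers $\hat\mu\equiv0$. ∎

### A.8 Proof of Theorem 8

Take $J=\lfloor H/(2\ell)\rfloor\ge H/(4\ell)$ and rational numbers $0<\alpha\le q\le1/(2J)$. Then $q'\le1$ and $(1-q)^J\ge1/2$. Let $M$ be large with $\alpha M$ an integer, and set $\hat\mu=\rho^{\pi_b}_{T_q}$.

**Step 1: Values and misspecification.** Absorption occurs by time $J\ell+2\le H-1$, and $\gamma^{H-1}\ge1/e$. Using $1-e^{-z}\ge3z/4$ on $[0,1/2]$,

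$$
v\ge e^{-1}\big(1-(1-q)^J\big)\ge Jq/4 .
$$

Also $v\le\gamma$, so $v/(2\gamma)$ is a probability.

Under $T_R$, the policy $\pi_{\rm keep}$ holds a label outside $R$ and has value zero. Its rollouts under $T_0$ and $T_R$ can be coupled to differ only when the first label differs, which has probability $\mathrm{TV}(U_\alpha,U_0)=\alpha$. The policy $\pi_{\rm mix}$ has the same rollouts in all the models.

**Step 2: The data distribution.** Under $T_R$ and $\pi_b$, the label has law $U_q$ at every layer, conditional on reaching that layer. To see this, note that at the first layer of a stage its law is

$$\kappa^{-1}U_0+(1-\kappa^{-1})U_{q'}=U_q .$$

Both actions preserve $U_q$ within the stage. The survivors of the checkpoint have law $U_0$, which continues the induction.

Each checkpoint thus causes an exit with probability $q$, as under $T_q$. The two occupancies differ only in the label law, so $\beta\le\mathrm{TV}(U_q,U_\alpha)=q-\alpha$.

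In either dynamics and at every time, the state law under $\pi_b$ is at least $\frac12(1-q)^J\ge\frac14$ times the state law under either target policy. Each action has behavior probability at least $1/\kappa$. Hence $\rho^\pi_{T^\star}\le4\kappa\mu$.

**Step 3: Data with labels erased.** Call the dataset with its labels erased the *skeleton*.

Suppose the data are windows of length $\ell$. By Step 2, their starting points with labels erased have the same law under $T_q$ and $T_R$. A window contains at most one transition out of a checkpoint, and if it contains one, it began in that checkpoint's stage. Given the actions, the label at the checkpoint then has law $U_q$ under $T_R$. So the skeletons have exactly the same law.

Suppose the data are trajectories. The action sequences have the same law under all the dynamics and can be drawn in advance. Except with probability $nJ\kappa^{1-\ell}\le1/20$, every stage of every sequence contains a *mix* before its checkpoint. Given such actions, the label tested at each checkpoint under $T_R$ is a fresh draw from $U_q$. Exits then occur independently with probability $q$, as under $T_q$. The skeleton laws are therefore within $1/20$.

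**Step 4: Restoring the labels.** Draw $R$ uniformly among sets of size $\alpha M$. The dataset involves at most $nH$ label draws, counting the initial label of each window. Each draw takes any given value with conditional probability at most $1/(\alpha M)$. Hence all draws are distinct except with probability $(nH)^2/(\alpha M)$.

The data law under $T_q$ and the mixture over $R$ are both invariant under permutations of $[M]$. Given the skeleton and distinctness, the drawn labels are thus a uniform tuple of distinct elements in both cases. For large $M$, the two data laws are within

$$\frac1{20}+\frac{2(nH)^2}{\alpha M}\le\frac1{10}.$$

**Step 5: Conclusion.** The values of $(\pi_{\rm keep},\pi_{\rm mix})$ are $(v,v/2)V_{\max}$ under $T_q$ and $(0,v/2)V_{\max}$ under $T_R$. An estimate for $\pi_{\rm keep}$ with error below $vV_{\max}/2$ identifies the case, and so does a correct selection. By Step 4, any algorithm fails with probability at least $0.45$ under $T_q$ or under some $T_R$.

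For (a), take $\mathcal T=\{T_0,T_q\}$ and $q_0=\min\{\epsilon+\beta_0,1/(2J)\}$, and choose a rational $q\in(q_0/2,q_0)$. If $q\le\epsilon$, let $\alpha=q$. Otherwise choose a positive rational $\alpha\in(q-\beta_0,\epsilon)$. Steps 1 and 2 give $\epsilon_{\rm loc}\le\epsilon$ and $\beta\le\beta_0$, and

$$\frac v2\ge\frac{Jq_0}{16}\ge\frac1{64}\min\Big\{1,\frac H\ell(\epsilon+\beta_0)\Big\}.$$

For (b), take $\mathcal T=\{T_q\}$ and $\alpha=q=1/(2J)$, so that $\hat\mu=\mu$ and $v\ge1/8$. The best policy is $\pi_{\rm keep}$ under $T_q$ and $\pi_{\rm mix}$ under $T_R$. In each case $T_q$ models it exactly. Finally, (1) gives $\epsilon_{\rm loc}(\pi_{\rm keep})\ge1/8$ under $T_R$, which proves the remark on estimating $\epsilon_\rho$. ∎

### A.9 Proof of Theorem 9

For the upper bound, take one window from each trajectory, with $L=\lceil\frac14\log_\kappa n\rceil\le H$. Then $\kappa^{L-1}\le n^{1/4}$ and $H\zeta\iota\le n^{1/2}$, so

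$$\lambda\le n^{-1/8}\le\epsilon\le\frac{H\epsilon}{\log_\kappa n}.$$

Theorem 4 gives $d_\pi(\hat T,T^\star)\le\min\{1,87H\epsilon/\log_\kappa n\}$ for all $\pi\in\Pi$. By (1), this bounds the evaluation error in units of $V_{\max}$. Maximizing $\eta(\hat T,\cdot)$ over $\Pi$ loses at most twice as much.

For the lower bound, take $\ell=1+\lceil\log_\kappa(20nH)\rceil$. The assumptions give $n\ge20H\kappa^2$. Hence $\ell\le2\log_\kappa n\le H/2$ and $H\ge8$. Apply Theorem 8(a) with $\beta_0=0$. ∎

## Appendix B: Helper Lemmas

**Lemma 10.** Let $P,P'$ be $L$-step models with $L\le H$. Write $d=d_\pi(P,P')$ and $\bar d=\bar d_\pi(P,P')$.

(a) $K\le1+H/L$ and $d\le\bar d\le e\,d$.

(b) $\frac12\|m^\pi_P-m^\pi_{P'}\|_1\le K\bar d$ and $\sum_xm^\pi_P(x)\,\mathrm{TV}(Y^\pi_P(x),Y^\pi_{P'}(x))\le2K\bar d$.

*Proof.* (a) The bound on $K$ follows from $\gamma^L\le e^{-L/H}$ and $(1-e^{-z})^{-1}\le1+1/z$.

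Let $\tau_i$ be the distance between the laws of the first $i$ transitions. It is nondecreasing in $i$, and

$$
d=\sum_{i\ge1}(1-\gamma)\gamma^{i-1}\tau_i,\qquad\bar d=\sum_{k\ge1}(1-\gamma^L)\gamma^{(k-1)L}\tau_{kL}.
$$

Rounding $i$ up to a multiple of $L$ gives $d\le\bar d$. Rounding it down gives $d\ge\gamma^{L-1}\bar d\ge\bar d/e$.

(b) Abbreviate the two window counts by $m,m'$ and the window laws by $Y,Y'$. The last window of a block rollout, together with its starting point, has law $mY/K$. By data processing, both $\frac12\|mY-m'Y'\|_1$ and $\frac12\|m-m'\|_1$ are at most $K\bar d$. Now sum the inequality

$$m|Y-Y'|\le|mY-m'Y'|+|m-m'|\,Y'$$

over $x$ and $y$. ∎

**Lemma 11.** Let $j=(\pi,T)$ and $\bar d=\bar d_\pi(T,T^\star)$. Then

$$
B_j\le2K\bar d+H\zeta\beta,\qquad\sum_x\big(\min\{m^\pi_T,m^\pi_{T^\star}\}-\nu_j\big)_+\le H\epsilon_\mu(\pi)+H\zeta\beta .
$$

If $\hat\mu\equiv0$, the second inequality holds with $\beta=0$, and so does the first when $\bar d=0$.

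*Proof.* Write $m=m^\pi_T$, $\sigma=H\zeta\mu$ and $\hat\sigma=H\zeta\hat\mu$. By (3), we have $\nu_j=w_j\sigma$ and $w_j\hat\sigma\le m$, with equality in the latter unless $w_j=1$. Hence

$$
\min\{m,\sigma\}-(\hat\sigma-\sigma)_+\le\nu_j\le m+(\sigma-\hat\sigma)_+ .
$$

Both $(\hat\sigma-\sigma)_+$ and $(\sigma-\hat\sigma)_+$ have total mass $H\zeta\beta$. The right inequality and Lemma 10(b) give the first claim. The left inequality gives the second, because $m^\pi_{T^\star}\le H\rho^\pi_{T^\star}$ implies $\sum_x(m^\pi_{T^\star}-\sigma)_+\le H\epsilon_\mu(\pi)$.

If $\hat\mu\equiv0$, then $(\hat\sigma-\sigma)_+=0$. If in addition $\bar d=0$, Lemma 10(b) shows that the two window laws agree on the support of $m$. That set contains the support of $\nu_j$, so $B_j=0$. ∎
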